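# Who switches first? Adoption of electric vehicles when traffic bans respond to the fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum of drivers who differ in mileage and choose when to buy an electric vehicle. The saving per kilometer is a common one-dimensional diffusion, and traffic bans become rarer as the fleet electrifies. We assume that the annual cost of bans exceeds the interest on the net purchase price at the start of the transition, and falls short of it at the end. The equilibrium frequency of bans is unique. Bans remain the larger cost exactly until the saving first reaches a level $x_0$ that depends only on the diffusion and the discount rate. If the initial saving is low enough, drivers use upper barriers, and those with the highest mileage switch in the middle of the transition, at explicit levels. Within this regime, a larger purchase incentive leaves their switching times unchanged when the frequency of bans is affine in fossil-fueled traffic, and delays the last of them when it is strictly concave. If the initial saving is slightly below $x_0$, there is no equilibrium in upper barriers: some drivers buy after the saving has fallen below its initial value.

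## 1. Introduction

Falbo, Ferrari, Rizzini and Schmeck [9] model the purchase of an electric vehicle as a real option. A driver covers a distance $\ell$ per year, loses $c$ at each traffic ban, and can buy the vehicle at price $I$ less an incentive $k$. Bans arrive at a constant rate $\lambda$, and the discount rate is $\rho$. She switches when the saving per kilometer reaches a barrier. The effect of mileage on this barrier changes sign at the critical frequency
$$\lambda^*:=\rho(I-k)/c .$$
If $\lambda<\lambda^*$, *heavy* drivers (those with large $\ell$) switch first. If $\lambda>\lambda^*$, *light* drivers do.

Bans are triggered by pollution, so their frequency should fall as drivers switch. The calibration in the arXiv version of [9] gives $\lambda^*\approx6.33$, against estimated frequencies between $6.46$ and $9.33$ in four Italian regions. A successful transition may therefore cross the value at which the order of adoption reverses. Who switches first when drivers foresee this?

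*Our work.* We answer this question for a general diffusion on the real line with natural boundaries. We assume that mileage has a density bounded away from zero on a compact interval, and that the frequency of bans falls from above $\lambda^*$ to below it as the fleet electrifies. There are three findings.

First, the frequency crosses $\lambda^*$ when the saving first reaches a level $x_0$ that does not depend on the fleet, the ban rule, the price or the incentive. From then on, heavy drivers go first (Theorem 2.1).

Second, there is a critical initial saving $x_\dagger<x_0$. Below it, the equilibrium is of barrier type, and the mileage of the buyers first rises and then falls. Between $x_\dagger$ and $x_0$, some drivers buy at a saving lower than the one they declined at time zero (Theorem 2.3).

Third, in the barrier regime we compute the barriers of the heaviest drivers, and those of the whole fleet under a monotonicity condition (Theorem 3.1). For affine ban rules, the incentive is exactly neutral for the heaviest drivers (Corollary 4.1).

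*Related literature.* For identical competitive firms, Leahy [14] and Baldursson and Karatzas [2] show that the myopic barrier remains optimal in equilibrium. Here the myopic condition is necessary for a purchase but is not sufficient.

Mean-field games of stopping were introduced in [6, 16], and existence with common noise is treated in [10, 11]. Heterogeneous agents appear in He, Tan and Zou [11] and in the subsidy model of Dumitrescu, Pang, Tan and Tankov [8]. In both timing games the running reward is monotone in the type, which orders the stopping times. In our model the saving can be negative, so that monotonicity fails and the order is itself the unknown.

Several of our tools are known. Existence and uniqueness follow from the usual potential and monotonicity arguments [5, 13]. The index $\gamma$ below is of Gittins type [12], and its running-maximum representation is an instance of [3]. Sorting on both sides of a preferred date is familiar from deterministic models of the morning commute [1, 15, 17]. Investment after a fall in the underlying occurs, for another reason, in the single-agent problem of [7]. To our knowledge, the structural results listed above are new.

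Section 2 presents the model and the equilibrium. Section 3 computes the barriers, Section 4 studies the incentive, and Section 5 concludes. Appendix A collects facts on the diffusion, and Appendix B contains the main proofs.

## 2. Problem formulation and solution

### 2.1. Problem formulation

The saving per kilometer from driving an electric vehicle follows
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\mathbb R .$$
The coefficients are continuous, $\sigma>0$, the boundaries $\pm\infty$ are natural, and $\mathbb E_x\int_0^\infty e^{-\rho t}|X_t|\,dt<\infty$. This covers Brownian motion with drift and the Ornstein–Uhlenbeck process. We work on the canonical space with its usual filtration $(\mathcal F_t)$, and set
$$M_t:=\max_{s\le t}X_s,\qquad T_u:=\inf\{t\ge0:X_t\ge u\}.$$

Mileages lie in $[\underline\ell,\overline\ell]$, where $0<\underline\ell<\overline\ell<\infty$. Let $\nu(A)$ be the total annual distance covered by drivers with mileage in $A$. We assume that $\nu$ is finite, with a density bounded below by $f_0>0$. Write $Q(\ell):=\nu([\ell,\overline\ell])$ and $r_0:=Q(\underline\ell)$.

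A driver is a label $i=(\ell,v)\in[\underline\ell,\overline\ell]\times[0,1]$, and labels carry the measure $\mathsf n:=\nu\otimes dv$. The coordinate $v$ lets drivers with equal mileage act differently. A *profile* is a family of stopping times $(\tau_i)$ with $\{(i,\omega):\tau_i(\omega)<t\}\in\mathcal B\otimes\mathcal F_t$ for all $t$. Its fossil-fueled *traffic* is
$$R_t:=\mathsf n\{i:\tau_i>t\}.$$

Bans arrive with intensity $\Lambda(R_t)$, where $\Lambda\in C^1([0,r_0])$ is nonnegative and $\Lambda'\ge\kappa>0$. Throughout the paper we assume
$$\Lambda(0)<\lambda^*<\Lambda(r_0).\tag{2.1}$$

A driver with mileage $\ell$ takes $R$ as given and minimizes
$$\mathbb E_x\Big[\int_0^\tau e^{-\rho t}\big(\ell X_t+c\Lambda(R_t)\big)dt+e^{-\rho\tau}(I-k)\Big].$$
Set $\phi(r):=c(\Lambda(r)-\lambda^*)$. Her problem is then equivalent to maximizing
$$G^R_\ell(\tau):=\rho\,\mathbb E_x\int_\tau^\infty e^{-\rho t}\big(\ell X_t+\phi(R_t)\big)dt .$$
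A profile is an *equilibrium* if, for a.e. $i=(\ell,v)$, the time $\tau_i$ maximizes $G^R_\ell$ among all stopping times.

### 2.2. Problem solution

Let $\psi$ be the increasing fundamental solution of $\frac12\sigma^2\psi''+\mu\psi'=\rho\psi$, and let $m'$ be the speed density of $X$. Define
$$\gamma(u):=\frac{\int_{-\infty}^u y\,\psi(y)m'(y)\,dy}{\int_{-\infty}^u\psi(y)m'(y)\,dy},\qquad \pi(du):=\frac{\psi'(u)}{\psi(u)^2}\,du,\qquad \Gamma(u):=\int_u^\infty\gamma\,d\pi .$$
The index $\gamma$ is an increasing bijection of $\mathbb R$ (Appendix A). In this notation, the barrier of [9] solves $\ell\gamma(x^*)=c(\lambda^*-\lambda)$. Put
$$x_0:=\gamma^{-1}(0),\qquad \theta:=T_{x_0}.$$
The function $\Gamma$ increases strictly from $-\infty$ on $(-\infty,x_0]$, and decreases strictly to $0$ on $[x_0,\infty)$.

**Theorem 2.1.** *For every $x\in\mathbb R$ the following hold.*

*(a) An equilibrium exists, and all equilibria have the same traffic $R$.*

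*(b) Almost surely, $\Lambda(R_t)-\lambda^*$ has the same sign as $x_0-M_t$ for all $t\ge0$.*

*(c) In any equilibrium, let $\nu_\theta$ be the mileage distribution, under $\mathsf n$, of the drivers with $\tau_i\ge\theta$. On $\{\theta<\infty\}$, almost every such driver switches at $T_{\hat b(\ell)}$, where*
$$\hat b(\ell):=\gamma^{-1}\Big(\tfrac1\ell\big[-\phi\big(\nu_\theta([\underline\ell,\ell])\big)\big]^+\Big)$$
*is nonincreasing in $\ell$.*

For $x\ge x_0$ we have $\theta=0$ and $\nu_\theta=\nu$, so the game is solved. To treat $x<x_0$, we introduce a deterministic game.

Let $D=\mathbb R$ or $D=[x,\infty)$. In the *barrier game on $D$*, each driver chooses $b_i\in D\cup\{+\infty\}$, measurably in $i$. Set $r(u):=\mathsf n\{i:b_i>u\}$ for $u\in D$. If $D=[x,\infty)$, extend $r$ to the left by the constant $r(x)$. Define
$$h_\ell(u):=\ell\gamma(u)+\phi(r(u)),\qquad H_\ell(u):=\int_u^\infty h_\ell\,d\pi .\tag{2.2}$$
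The family $(b_i)$ is a *solution* if $b_i$ maximizes $H_\ell$ on $D$ for a.e. $i$.

**Proposition 2.2.** *The barrier game on $\mathbb R$ has a solution, and all solutions have the same continuous $r$. The measure $-dr$ has a compact support $\Sigma$, whose extreme points satisfy $\underline b<x_0<\overline b$. Moreover, $x_0\in\Sigma$ and $\phi(r(x_0))=0$. Define $L:\mathbb R\to[\underline\ell,\overline\ell]$ by*
$$Q(L(u))=\mathsf n\{i:\Gamma(b_i)\ge\Gamma(u)\}.\tag{2.3}$$
*A level $u$ can maximize $H_\ell$ only if $\ell=L(u)$, and*
$$L(u)\gamma(u)+\phi(r(u))=0,\qquad u\in\Sigma.\tag{2.4}$$

By (2.3), $L$ is nondecreasing up to $x_0$ and nondecreasing afterwards. It equals $\overline\ell$ only at $x_0$. The next theorem tells when this hump is the actual order of adoption. Let $\tilde b<x_0$ be defined by $\Gamma(\tilde b)=\Gamma(\overline b)$.

**Theorem 2.3.** *There is a level $x_\dagger$, with $\underline b\le x_\dagger\le\max\{\underline b,\tilde b\}<x_0$, that has the following properties.*

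*(a) If $x\le\underline b$ or $x<x_\dagger$, then $(T_{b_i})$ is an equilibrium, where $(b_i)$ solves the barrier game on $\mathbb R$. In every equilibrium, $R_t=r(M_t)$, and almost every driver who switches at a time $t>0$ has mileage $L(M_t)$.*

*(b) If $x_\dagger<x<x_0$, then in every equilibrium a positive mass of drivers satisfy*
$$\mathbb P_x(\tau_i<\infty,\ X_{\tau_i}<x)>0 .$$

The mechanism in (b) is as follows. A fall in $X$ delays the purchases of other drivers, so frequent bans will last longer. For some drivers this matters more than the lower saving on fuel.

## 3. Explicit barriers and two case studies

For $s\ge0$, define $u_-(s)\le x_0\le u_+(s)$ by
$$\Gamma(u_\pm(s))=\Gamma(x_0)-s^2,$$
with $u_+(s):=+\infty$ if $s^2\ge\Gamma(x_0)$. Switching at either level gives the same expected discounted fuel saving. Put $\alpha_\pm(s):=|\gamma(u_\pm(s))|$. Since $\Gamma\in C^2$ and $\Gamma''(x_0)<0$, the functions $\alpha_\pm$ are $C^1$ with positive derivative wherever they are finite, including at $s=0$.

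Let $F:=\phi^{-1}$, extended by $0$ below $\phi(0)$ and by $r_0$ above $\phi(r_0)$. The scalar equation
$$Q(\ell)=F\big(\ell\alpha_-(s)\big)-F\big(-\ell\alpha_+(s)\big)\tag{3.1}$$
has a unique root $\ell=L^\circ(s)$. Indeed, its left side decreases strictly from $r_0$ to $0$, while its right side is continuous and nondecreasing with values in $[0,r_0]$. The root is continuous and nonincreasing in $s$. Define
$$r^\circ(u_\pm(s)):=F\big(\mp L^\circ(s)\alpha_\pm(s)\big).$$

We also use the two inequalities
$$c\kappa f_0\,\underline\ell\,\alpha_\pm'(s)>\overline\ell\,\alpha_\pm(s)\big(\alpha_+'(s)+\alpha_-'(s)\big).\tag{3.2}$$
They do not involve $k$, and they always hold near $s=0$.

**Theorem 3.1.** *Let $r$ be as in Proposition 2.2.*

*(a) If $r^\circ$ is nonincreasing, then $r=r^\circ$ on $\mathbb R$. This is the case if (3.2) holds on $[0,s_+]$, where $\underline\ell\alpha_+(s_+)=-\phi(0)$.*

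*(b) Without that condition, there is still $s_0>0$ such that, on $[u_-(s_0),u_+(s_0)]$, the function $r$ equals $r^\circ$, decreases strictly, and takes values in $(0,r_0)$. One $s_0$ serves for all $k$ in a compact set on which (2.1) holds.*

Part (a) applies, for instance, when $\nu$ has a given mass and is uniform on a sufficiently short interval around a given mileage.

Suppose now that $\Lambda$ is affine with slope $\kappa$. In the range of (b), equation (3.1) says that drivers with mileage $\ell$ use two barriers $u_-<x_0<u_+$, determined by
$$\Gamma(u_-)=\Gamma(u_+),\qquad \gamma(u_+)-\gamma(u_-)=\frac{c\kappa\,Q(\ell)}{\ell}.\tag{3.3}$$
Among drivers with mileage above $\ell$, the masses that switch before and after $\theta$ are
$$\frac{\ell\,|\gamma(u_-)|}{c\kappa}\qquad\text{and}\qquad\frac{\ell\,\gamma(u_+)}{c\kappa}.\tag{3.4}$$
Identical drivers thus split into two waves. Those in the second wave pass their myopic threshold without buying, because $h_\ell=(L-\ell)|\gamma|>0$ on $(u_-,x_0)$.

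*Brownian saving.* If $dX=\sigma\,dW$ and $\eta:=\sqrt{2\rho}/\sigma$, then $\gamma(u)=u-1/\eta$ and $\Gamma(u)=ue^{-\eta u}$. With $d:=c\kappa Q(\ell)/\ell$, system (3.3) gives
$$u_-=\frac{d}{e^{\eta d}-1},\qquad u_+=\frac{d}{1-e^{-\eta d}} .$$

*Mean-reverting saving.* If $dX=(a-\beta X)\,dt+\sigma\,dW$ with $\beta>0$, identity (A.1) below gives
$$\Gamma(u)=\frac{a+\rho u}{(\rho+\beta)\psi(u)},\qquad \gamma(u)=\frac{a+\rho u-\rho\psi(u)/\psi'(u)}{\rho+\beta}.$$
Here $\psi$ is expressed through a parabolic cylinder function, as in [9].

## 4. Environmental policy implications

With a constant frequency of bans, a larger incentive lowers every driver's barrier [9]. In equilibrium this can fail for the drivers who pollute most.

**Corollary 4.1.** *Let $k<k'$ both satisfy (2.1), and let $x$ be as in Theorem 2.3(a) for both. There is $\ell_0<\overline\ell$ with the following properties.*

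*(a) If $\Lambda$ is affine, the joint distribution of mileage and switching time among drivers with $\ell>\ell_0$ is the same under $k$ and $k'$, path by path. While these drivers are switching, the frequency of bans is lower under $k'$ by exactly $\rho(k'-k)/c$.*

*(b) If $\Lambda$ is strictly concave and $\ell\in(\ell_0,\overline\ell)$, the level that $X$ must reach before all drivers with mileage above $\ell$ have switched is strictly higher under $k'$. The level at which they begin to switch is strictly lower.*

*Proof.* Take $s_0$ from Theorem 3.1(b), and let $\ell_0$ be the larger of the two values of $L(u_+(s_0))$. Formulas (3.3) and (3.4) do not contain $k$. By (2.4), $\Lambda(r(u))=\lambda^*-L(u)\gamma(u)/c$ at the barriers concerned. This proves (a).

For (b), drivers with mileage above $\ell$ fill the interval $[u_-(s),u_+(s)]$, where
$$\Lambda^{-1}\big(\lambda^*+\ell\alpha_-(s)/c\big)-\Lambda^{-1}\big(\lambda^*-\ell\alpha_+(s)/c\big)=Q(\ell).$$
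The left side increases strictly in $s$. It also increases strictly in $\lambda^*$, because $\Lambda^{-1}$ is strictly convex. Raising $k$ lowers $\lambda^*$ and therefore raises $s$. ∎

In case (a), the incentive brings forward the purchases of lighter drivers. The resulting relief from bans cancels its effect on the heaviest ones. More generally, for every $x\le x_0$, Theorem 2.1(b) gives $R_\theta=\Lambda^{-1}(\lambda^*)$ on $\{\theta<\infty\}$. The incentive thus determines how much traffic is electric when the critical frequency is reached, and has no influence on when that happens.

## 5. Conclusions

When the frequency of bans falls through $\lambda^*$ during the transition, both orders of adoption found in [9] can occur in the same fleet. From a low initial saving they occur in succession, and the heaviest drivers switch around the turning point $x_0$.

Two points remain open. For $x_\dagger<x<x_0$, we have proved that purchases at depressed savings occur, and we have described the equilibrium from $\theta$ on, but we have no formula for it before $\theta$. Also, we have identified $x_\dagger$ exactly only when $\tilde b\le\underline b$. Otherwise we have only bounded it, and have not classified the starting point $x=x_\dagger$.

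## Appendix A. Facts on the underlying diffusion

We use the following standard facts [4, Ch. II]. Let $S'$ be the scale density, $m'=2/(\sigma^2S')$, and let $\varphi$ be the decreasing fundamental solution.

- $\psi(-\infty)=0$, $\psi(+\infty)=\infty$, and $e^{-\rho t}\psi(X_t)$ is a supermartingale.
- $\mathbb E_y e^{-\rho T_u}=\psi(y)/\psi(u)$ for $y\le u$, and a.s. $M_t>u$ for all $t>T_u$.
- $\rho\int_{-\infty}^u\psi m'=\psi'(u)/S'(u)$, and this tends to $\infty$ as $u\to\infty$.
- With the constant $B:=(\psi'\varphi-\psi\varphi')/S'$, the function $U(y):=\rho\,\mathbb E_y\int_0^\infty e^{-\rho t}X_t\,dt$ satisfies
$$U(y)=\frac\rho B\Big(\varphi(y)\int_{-\infty}^y z\psi m'\,dz+\psi(y)\int_y^\infty z\varphi m'\,dz\Big).$$

The index satisfies $\gamma(u)<u$ and $\gamma'=(u-\gamma)\psi m'/\int_{-\infty}^u\psi m'>0$. Also $\gamma(+\infty)=+\infty$, because $\psi m'$ has infinite mass near $+\infty$. So $\gamma$ is an increasing $C^1$ bijection of $\mathbb R$.

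The formula for $U$ gives $(U/\psi)'=-\gamma\psi'/\psi^2$. Moreover, as $y\to\infty$,
$$\psi(0)\,U(y)/\psi(y)=\rho\,\mathbb E_0\int_{T_y}^\infty e^{-\rho t}X_t\,dt\to0 .$$
This proves the first of the identities
$$U(y)=\psi(y)\Gamma(y),\qquad \rho\,\mathbb E_y\int_0^\infty e^{-\rho t}g(M_t)\,dt=\psi(y)\int_y^\infty g\,d\pi .\tag{A.1}$$
The second holds for indicators of half-lines, and hence for every $g$ that is $\pi$-integrable on $[y,\infty)$. By the strong Markov property, for $y<b$ and any constant $z$,
$$\rho\,\mathbb E_y\int_0^{T_b}e^{-\rho t}(\ell X_t+z)\,dt=\psi(y)\int_y^b(\ell\gamma+z)\,d\pi .\tag{A.2}$$

Now suppose $R_t=r(M_t)$ for some nonincreasing $r:\mathbb R\to[0,r_0]$, and define $h_\ell,H_\ell$ by (2.2). By (A.1), the gain from switching at $\tau<\infty$, conditionally on $\mathcal F_\tau$, is
$$e^{-\rho\tau}\psi(X_\tau)\int_{X_\tau}^\infty\big[\ell\gamma(u)+\phi(r(u\vee M_\tau))\big]\pi(du).\tag{A.3}$$
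Using $r(u\vee M_\tau)\le r(u)$ gives
$$G^R_\ell(\tau)\le\mathbb E_x\big[e^{-\rho\tau}\psi(X_\tau)H_\ell(X_\tau)\mathbf 1_{\{\tau<\infty\}}\big].\tag{A.4}$$
Using instead $\gamma(u)\le\gamma(u\vee M_\tau)$ gives
$$G^R_\ell(\tau)\le\rho\,\mathbb E_x\int_\tau^\infty e^{-\rho t}h_\ell(M_t)\,dt .\tag{A.5}$$
Both are equalities when $X_\tau=M_\tau$. In particular, $G^R_\ell(T_b)=\psi(x)H_\ell(b)$ for $b\ge x$.

## Appendix B. Proofs

### B.1. Existence and uniqueness

**Lemma B.1.** *(i) Let profiles $(\tau_i)$ and $(\tau_i')$ have traffic $R$ and $R'$. If $G^R_\ell(\tau_i)\ge G^R_\ell(\tau_i')$ and $G^{R'}_\ell(\tau'_i)\ge G^{R'}_\ell(\tau_i)$ for a.e. $i$, then $R=R'$.*

*(ii) An equilibrium exists.*

*(iii) The barrier game on $[x,\infty)$ has a solution, and its $r$ is unique.*

*Proof.* (i) Add the two inequalities and integrate over $i$ to obtain
$$\mathbb E_x\int_0^\infty e^{-\rho t}\big(\phi(R_t)-\phi(R'_t)\big)(R_t-R'_t)\,dt\le0 .$$
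The claim follows because $\phi$ is strictly increasing and $R,R'$ are right-continuous.

(ii) Let $\mathcal K$ be the convex set of $[0,1]$-valued processes $\xi_t(\ell)$, $t>0$, that are nonincreasing, left-continuous and $\mathcal B\otimes\mathcal F_t$-measurable. With $\Phi'=\phi$, consider the convex functional
$$\Pi(\xi):=\mathbb E_x\int_0^\infty e^{-\rho t}\Big[X_t\int\ell\,\xi_t(\ell)\,\nu(d\ell)+\Phi\Big(\int\xi_t\,d\nu\Big)\Big]dt .$$
A minimizing sequence is bounded in $L^2(\nu\otimes\mathbb P_x\otimes e^{-\rho t}dt)$. By Mazur's lemma, suitable convex combinations of its tails converge a.e. The left-continuous version $\xi$ of their upper limit belongs to $\mathcal K$. It minimizes $\Pi$, by convexity and dominated convergence.

Set $\tau_{(\ell,v)}:=\inf\{t>0:\xi_t(\ell)\le v\}$. This profile has traffic $R_t=\int\xi_t\,d\nu$ for a.e. $t$. Let $(\sigma_\ell)$ be a family of stopping times that is piecewise constant in $\ell$. Differentiating $\Pi$ at $\xi$ towards $\mathbf 1_{\{t\le\sigma_\ell\}}$ gives
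$$\int G^R_\ell(\tau_i)\,\mathsf n(di)\ge\int G^R_\ell(\sigma_\ell)\,\nu(d\ell).$$
Since $G^R_\ell(\tau)$ is Lipschitz in $\ell$, uniformly in $\tau$, the right side can be made arbitrarily close to $\int\sup_\tau G^R_\ell(\tau)\,\nu(d\ell)$. So a.e. $\tau_i$ is optimal.

(iii) Repeat both arguments with a trivial filtration, replacing $(t,\ \rho e^{-\rho t}dt,\ X_t)$ by $(u,\ \pi(du),\ \gamma(u))$ on $[x,\infty)$. The choice $+\infty$ is never optimal, because $H_\ell(u)>0=H_\ell(+\infty)$ for large $u$. ∎

### B.2. Proof of Theorem 2.1

Part (a) follows from Lemma B.1. Fix an equilibrium.

*Step 1: a necessary condition.* We claim that any optimal $\tau$ satisfies
$$\ell\gamma(X_\tau)+\phi(R_\tau)\ge0\quad\text{a.s. on }\{\tau<\infty\}.\tag{B.1}$$
On the event $E$ where this fails, postpone the purchase until $X$ reaches $b:=\gamma^{-1}(-\phi(R_\tau)/\ell)>X_\tau$. Since $\phi(R_t)\le\phi(R_\tau)$ for $t\ge\tau$, (A.2) shows that the gain increases by at least
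$$-\mathbb E_x\Big[\mathbf 1_E\,e^{-\rho\tau}\psi(X_\tau)\int_{X_\tau}^b\big(\ell\gamma+\phi(R_\tau)\big)d\pi\Big].$$
This is positive unless $E$ is null, which proves (B.1).

*Step 2: up to $\theta$.* Let $x\le x_0$. By Fubini's theorem, on almost every path (B.1) holds for a.e. driver. Fix such a path and a finite $t\le\theta$. Almost every driver with $\tau_i\le t$ satisfies $\phi(R_{\tau_i})\ge\underline\ell\,|\gamma(M_t)|$. If $R_t<r_0$, then for each $\varepsilon>0$ a positive mass of these drivers have $R_{\tau_i}\le R_t+\varepsilon$. Hence
$$\phi(R_t)\ge\min\big\{\phi(r_0),\ \underline\ell\,|\gamma(M_t)|\big\}.$$
So $\phi(R_t)>0$ for $t<\theta$, and $\phi(R_\theta)\ge0$.

*Step 3: after $\theta$.* Let $x$ be arbitrary. Define $\tau_i':=T_{\hat b(\ell)}$ on $\{\tau_i\ge\theta,\ \theta<\infty\}$, and $\tau'_i:=\tau_i$ elsewhere. This is a profile, because $\nu_\theta$ is $\mathcal F_\theta$-measurable and $\hat b\ge x_0$. For $t\ge\theta$ its traffic is $R'_t=\hat r(M_t)$, where $\hat r(u):=\nu_\theta\{\hat b>u\}$.

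Fix $u>x_0$. The function
$$p(\ell):=\ell\gamma(u)+\phi\big(\nu_\theta([\underline\ell,\ell])\big)$$
is continuous, strictly increasing, and has the sign of $u-\hat b(\ell)$. Let $\hat\ell$ be its zero. If there is none, take $\hat\ell=\underline\ell$ when $p>0$ and $\hat\ell=\overline\ell$ when $p<0$. Then $\hat r(u)=\nu_\theta([\underline\ell,\hat\ell])$. In all three cases $\phi(\hat r(u))<0$, and
$$\ell\gamma(u)+\phi(\hat r(u))=(\ell-\hat\ell)\gamma(u)+p(\hat\ell)$$
has the sign of $u-\hat b(\ell)$.

Apply (A.5) conditionally on $\mathcal F_\theta$, with $\hat r$ in place of $r$. Its integrand is negative on $(\theta,T_{\hat b(\ell)})$ and positive afterwards. Therefore $G^{R'}_\ell(\tau'_i)\ge G^{R'}_\ell(\tau_i)$, with strict inequality unless $\tau_i=\tau'_i$ a.s. Lemma B.1(i) gives $R=R'$, and optimality of $\tau_i$ then gives (c).

We have also shown that $\phi(R_t)<0$ whenever $M_t>x_0$. If $x\le x_0$, right-continuity and Step 2 give $\phi(R_\theta)=0$. This proves (b). ∎

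### B.3. Proof of Proposition 2.2

*Step 1: existence and continuity.* Whatever $r$ is, $h_\ell$ is negative below $\gamma^{-1}(-\phi(r_0)/\underline\ell)$ and positive above $\gamma^{-1}(-\phi(0)/\underline\ell)$. All maximizers of $H_\ell$ lie between these levels. So the game on $\mathbb R$ has the same solutions as the game on $[x,\infty)$ for very low $x$. Lemma B.1(iii) gives existence and uniqueness, and $\Sigma$ is compact.

By continuity of $(\ell,u)\mapsto H_\ell(u)$, each $u\in\Sigma$ maximizes some $H_\ell$. Thus $h_\ell(u-)\le0\le h_\ell(u+)$. But $h_\ell$ can only jump downwards. So $r$ is continuous at $u$ and $h_\ell(u)=0$.

*Step 2: sorting.* Suppose $u$ maximizes $H_\ell$ and $u'$ maximizes $H_{\ell'}$ over the same set. Adding the two optimality inequalities gives
$$(\ell'-\ell)\big(\Gamma(u')-\Gamma(u)\big)\ge0 .\tag{B.2}$$
Hence a.e. driver heavier than $\ell$ has $\Gamma(b_i)\ge\Gamma(u)$, and a.e. lighter driver has $\Gamma(b_i)\le\Gamma(u)$. Level sets of $\Gamma$ have at most two points, and $-dr$ has no atoms. So $\ell=L(u)$, and (2.4) follows.

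*Step 3: position of $x_0$.* Let $x\le\underline b$. The profile $(T_{b_i})$ has traffic $R=r(M)$. By (A.4) and the supermartingale property,
$$G^R_\ell(\tau)\le\psi(x)\max_{\mathbb R}H_\ell=G^R_\ell(T_{b_i})\tag{B.3}$$
for every $\tau$ and a.e. $i$. The profile is therefore an equilibrium. Since $M$ reaches each level above $x$ with positive probability, Theorem 2.1(b) shows that $\phi(r(u))$ has the sign of $x_0-u$. The remaining assertions follow. ∎

### B.4. Proof of Theorem 2.3

Call $x<x_0$ *regular* if some equilibrium from $x$ has $X_{\tau_i}\ge x$ a.s. on $\{\tau_i<\infty\}$, for a.e. $i$. By (B.3), every $x\le\underline b$ is regular. Let $x_\dagger$ be the supremum of the regular points. Then (b) holds by definition, and it remains to bound $x_\dagger$ and prove (a). In Steps 1–4, $x\in(\underline b,x_0)$ is regular.

*Step 1: reduction to barriers.* Take a solution $(b_i^x)$ of the barrier game on $[x,\infty)$. Denote its functions by $r^x,h^x_\ell,H^x_\ell$, and put $w(\ell):=\max_{[x,\infty)}H^x_\ell$. By (A.4), $T_{b_i^x}$ is optimal against $r^x(M)$ among stopping times with $X_\tau\ge x$. Since $x$ is regular, Lemma B.1(i) gives $R=r^x(M)$. Consequently,
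$$\sup_\tau G^R_\ell(\tau)=\psi(x)\,w(\ell)\tag{B.4}$$
for a.e. $\ell$, and then for all $\ell$ by continuity.

*Step 2: buying after a fall.* Let $A$ be the set of mileages for which $H^x_\ell$ attains $w(\ell)$ at some $b>x$. We claim that
$$H^x_\ell(y)\le w(\ell)\qquad\text{for all }y<x\text{ and all }\ell\in\overline A .\tag{B.5}$$
By continuity it suffices to take $\ell\in A$. Suppose $H^x_\ell(y)>w(\ell)$, and pick $z\in(x,b)$. Consider the rule that switches when $X$ hits $y$, if this happens before $T_z$, and otherwise switches at $T_b$.

The first event has positive probability. On it, by (A.3), the conditional advantage over waiting for $T_b$ is at least a positive multiple of
$$\int_y^\infty\big[\ell\gamma(u)+\phi(r^x(u\vee z))\big]\pi(du)-w(\ell).$$
As $z\downarrow x$, this tends to $H^x_\ell(y)-w(\ell)>0$, by right-continuity of $r^x$. For $z$ close to $x$ the rule therefore beats $T_b$, which contradicts (B.4).

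*Step 3: the immediate buyers are the lightest drivers.* Suppose $r^x(x)=r_0$. Then $b^x_i>x$ for a.e. $i$, and (B.5) shows that $(b^x_i)$ solves the game on $\mathbb R$. This contradicts $x>\underline b$. So a positive mass of drivers choose $x$.

The function $\ell\mapsto w(\ell)-H^x_\ell(x)$ is convex and nonnegative. Its zero set is therefore an interval $[\ell_1,\ell_2]$, and $\ell_1<\ell_2$. Optimality of $x$ gives $h^x_{\ell_2}(x)\ge0$. Since $\gamma(x)<0$, we get $h^x_\ell(x)>0$ for $\ell\in[\ell_1,\ell_2)$. For these $\ell$ we have $H^x_\ell(y)>w(\ell)$ when $y$ is slightly below $x$, so $\ell\notin\overline A$.

All mileages outside $[\ell_1,\ell_2]$ belong to $A$. It follows that $\ell_1=\underline\ell$ and $r^x(x)=Q(\ell_2)$. Next, $h^x_{\ell_2}(x)\ge0$ forces $\phi(Q(\ell_2))>0$, so $\ell_2<\overline\ell$. Then $\ell_2\in\overline A$, and (B.5) yields $h^x_{\ell_2}(x)=0$.

Now give each driver with $\ell\le\ell_2$ the barrier
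$$b(\ell):=\gamma^{-1}\big(-\phi(Q(\ell))/\ell\big),$$
and keep the other barriers. The function $b$ is continuous and strictly increasing, with $b(\ell_2)=x$. The new function $r$ agrees with $r^x$ on $[x,\infty)$. At $u=b(\ell')$ it gives
$$h_\ell(u)=(\ell'-\ell)\,|\gamma(u)|,$$
and $h_\ell<0$ below $b(\underline\ell)$. So on $(-\infty,x]$, the function $H_\ell$ is maximal at $b(\ell)$ if $\ell\le\ell_2$, and at $x$ otherwise. The new family therefore solves the game on $\mathbb R$, and its $r$ is that of Proposition 2.2.

In particular, $\overline b$ maximizes some $H^x_\ell$ on $[x,\infty)$, with $\ell\ge\ell_2$. Since $x$ maximizes $H^x_{\underline\ell}$ there, (B.2) gives $\Gamma(\overline b)\ge\Gamma(x)$, that is, $x\le\tilde b$. Hence $x_\dagger\le\max\{\underline b,\tilde b\}$.

*Step 4: lower starting points.* Start the diffusion from $x'\in(\underline b,x)$. The profile $(T_{b_i})$ has traffic $R=r(M)$. Drivers with $b_i\ge x'$ act optimally, by (B.3) with $x'$ in place of $x$.

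By Step 3, a.e. other driver has $\ell<\ell_2$ and $h_\ell\ge0$ on $[x',x]$. By (B.4), immediate switching is optimal for her when the game starts from $x$. The strong Markov property at $T_x$ and (A.5) then give, for every $\tau$,
$$G^R_\ell(\tau)\le G^R_\ell(\tau\wedge T_x)\le\rho\,\mathbb E_{x'}\int_{\tau\wedge T_x}^\infty e^{-\rho t}h_\ell(M_t)\,dt\le G^R_\ell(0).$$
So $(T_{b_i})$ is an equilibrium from $x'$. Together with (B.3), this covers every starting point in (a).

*Step 5: the order in an arbitrary equilibrium.* Let $x$ be as in (a). By uniqueness, $R=r(M)$, so a.e. driver switches at a time when $X=M$. For a driver with $b_i>x$, optimality forces equality in (B.3). Thus $X_{\tau_i}$ maximizes $H_\ell$, and $\ell=L(M_{\tau_i})$ on $\{\tau_i<\infty\}$.

If $x\le\underline b$, this covers a.e. driver. If $x>\underline b$, Step 3 shows that it covers those with $\ell>L(x)$, none of whom can then switch at time zero. The other drivers have total mass $r_0-r(x)=r_0-R_0$, so they all switch at time zero. ∎

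### B.5. Proof of Theorem 3.1

*Step 1: an estimate.* Put $\alpha:=\alpha_++\alpha_-$. Suppose that a nonincreasing function $N$, with values in $[\underline\ell,\overline\ell]$, satisfies
$$Q(N(s'))-Q(N(s))\le\frac{\overline\ell}{c\kappa}\big(\alpha(s')-\alpha(s)\big),\qquad s<s'<\sqrt{\Gamma(x_0)}.\tag{B.6}$$
Then $N$ is locally Lipschitz on this range, with $|N'|\le\overline\ell\alpha'/(c\kappa f_0)$ a.e. Hence both products $N\alpha_\pm$ increase strictly on any interval where (3.2) holds.

*Step 2: proof of (a).* Assume that $r^\circ$ is nonincreasing. By (3.1), the measure $-dr^\circ$ gives mass $Q(L^\circ(s))$ to $[u_-(s),u_+(s)]$. Its image under $u_\pm(s)\mapsto L^\circ(s)$ is therefore $\nu$. By disintegration, using the coordinate $v$, we can assign barriers with distribution $-dr^\circ$ so that $u_\pm(s)$ is used only by mileage $L^\circ(s)$.

Let $L_\pm(s):=\mp\phi(r^\circ(u_\pm(s)))/\alpha_\pm(s)$. Then $L_\pm\le L^\circ$, with equality where $0<r^\circ<r_0$. Changing variables from $u$ to $s$ gives
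$$H_\ell(u_\pm(s))-H_\ell(x_0)=\int_0^s\big(L_\pm(z)-\ell\big)\,2z\,dz\le\int_0^s\big(L^\circ(z)-\ell\big)\,2z\,dz .$$
The last integral is maximal when $L^\circ(s)=\ell$. The inequality is an equality on the interval $\{0<r^\circ<r_0\}$, which contains $x_0$ and carries $-dr^\circ$. So the assignment solves the barrier game, and $r=r^\circ$.

For the sufficient condition, note that $F$ is nondecreasing and $1/(c\kappa)$-Lipschitz. Hence (3.1) gives (B.6) for $N=L^\circ$. By Step 1, $r^\circ$ is nonincreasing on $[u_-(s_+),u_+(s_+)]$. Above $u_+(s_+)$ it vanishes. For $s\ge s_+$ we have $r^\circ(u_-(s))=Q(L^\circ(s))$, which is nondecreasing in $s$. So $r^\circ$ is nonincreasing on $\mathbb R$.

*Step 3: proof of (b).* Set
$$N(s):=L(u_-(s)),\qquad e_\pm(s):=\mp\phi(r(u_\pm(s))),\qquad \Sigma_\pm:=\{s:u_\pm(s)\in\Sigma\}.$$
Both closed sets $\Sigma_\pm$ contain $0$. The continuous function $e_\pm$ is locally constant off $\Sigma_\pm$, and equals $N\alpha_\pm$ on $\Sigma_\pm$ by (2.4). Passing to the first and last points of $\Sigma_\pm$ in $[s,s']$, and using that $N$ is nonincreasing, we obtain
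$$e_\pm(s')-e_\pm(s)\le\overline\ell\,\big(\alpha_\pm(s')-\alpha_\pm(s)\big).$$
Since $\phi'\ge c\kappa$ and
$$Q(N(s))=r(u_-(s))-r(u_+(s)),\tag{B.7}$$
the function $N$ satisfies (B.6). Choose $s_1\in(0,\sqrt{\Gamma(x_0)})$, independent of $k$, such that (3.2) holds on $[0,s_1]$. Then choose $s_0\in(0,s_1)$ such that, for both signs,
$$\overline\ell\,\alpha_\pm(s_0)<\min\big\{\underline\ell\,\alpha_\pm(s_1),\ \phi(r_0),\ -\phi(0)\big\}.\tag{B.8}$$
This can be done uniformly for $k$ in a compact set on which (2.1) holds.

Suppose some $s\le s_0$ is not in $\Sigma_\pm$, and let $s'$ be the last point of $\Sigma_\pm$ below $s$. Then $e_\pm(s)=e_\pm(s')\le\overline\ell\alpha_\pm(s_0)$. There are two cases.

- If $\Sigma_\pm$ has no point above $s$, then $e_\pm(s)$ equals $-\phi(0)$ or $\phi(r_0)$. This contradicts (B.8).
- Otherwise, let $s''$ be the first such point. Then $N\alpha_\pm$ takes the same value at $s'$ and $s''$, so $s''>s_1$ by Step 1. Hence $e_\pm(s)=e_\pm(s'')\ge\underline\ell\alpha_\pm(s_1)$, which again contradicts (B.8).

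Thus $[0,s_0]\subset\Sigma_+\cap\Sigma_-$, and $r$ decreases strictly on $[u_-(s_0),u_+(s_0)]$. There, $r(u_\pm(s))=F(\mp N(s)\alpha_\pm(s))$, which lies in $(0,r_0)$ by (B.8). Substituting into (B.7) shows that $N(s)$ solves (3.1). So $N=L^\circ$ on $[0,s_0]$, and $r=r^\circ$ on the corresponding interval. ∎

## References

[1] T. Akamatsu, K. Wada, T. Iryo, S. Hayashi, Departure time choice equilibrium and optimal transport problems, MPRA Paper 90361 (2018).

[2] F. M. Baldursson, I. Karatzas, Irreversible investment and industry equilibrium, *Finance Stoch.* 1 (1997).

[3] P. Bank, N. El Karoui, A stochastic representation theorem with applications to optimization and obstacle problems, *Ann. Probab.* 32 (2004).

[4] A. N. Borodin, P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed., Birkhäuser (2002).

[5] G. Bouveret, R. Dumitrescu, P. Tankov, Mean-field games of optimal stopping: a relaxed solution approach, *SIAM J. Control Optim.* 58 (2020).

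[6] R. Carmona, F. Delarue, D. Lacker, Mean field games of timing and models for bank runs, *Appl. Math. Optim.* 76 (2017).

[7] J.-P. Décamps, F. Gensbittel, T. Mariotti, Investment timing and technological breakthroughs, arXiv:2106.05112.

[8] R. Dumitrescu, X. Pang, X. Tan, P. Tankov, Optimal subsidy schemes for renewable energy: Stackelberg mean-field game of timing with heterogeneous producers, arXiv:2612.29709.

[9] P. Falbo, G. Ferrari, G. Rizzini, M. D. Schmeck, Optimal switch from a fossil-fueled to an electric vehicle, *Decis. Econ. Finance* 44 (2021), 1147–1178; arXiv:2012.09493.

[10] G. Ferrari, A. Pajola, Existence of strong randomized equilibria in mean-field games of optimal stopping with common noise, arXiv:2507.19123.

[11] X. He, X. Tan, J. Zou, A mean-field version of Bank–El Karoui's representation of stochastic processes, arXiv:2302.03300.

[12] I. Karatzas, Gittins indices in the dynamic allocation problem for diffusion processes, *Ann. Probab.* 12 (1984).

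[13] J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[14] J. V. Leahy, Investment in competitive equilibrium: the optimality of myopic behavior, *Quart. J. Econ.* 108 (1993).

[15] R. Lindsey, Existence, uniqueness, and trip cost function properties of user equilibrium in the bottleneck model with multiple user classes, *Transp. Sci.* 38 (2004).

[16] M. Nutz, A mean field game of optimal stopping, *SIAM J. Control Optim.* 56 (2018).

[17] W. S. Vickrey, Congestion theory and transport investment, *Amer. Econ. Rev.* 59 (1969).
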